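# On convex surrogates in ranking median regression: under strict stochastic transitivity, dimension equals sorting complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking median regression (RMR) asks for a rule that predicts a permutation of $n$ items with small expected Kendall $\tau$ distance. Permutation-valued rules can be neither averaged nor added. The usual remedy is to learn a vector in $\mathbb R^D$ under a convex surrogate loss and then decode it, but calibration for all distributions requires $D$ of order $n^2$. We determine what is required under strict stochastic transitivity, that is, when pairwise majorities are transitive and never tied. With arbitrary decoding, the smallest dimension is *exactly* the worst-case number of comparisons needed to sort $n$ items, which is $n\log_2 n-O(n)$. The correspondence with sorting is also quantitative. If the majorities have margin $h$, then, for fixed $n$ and $D$ and as $h\to0$, the best calibration gap of a normalized convex surrogate has exact order $h^r$. Here $r$ is the least number of rounds in which $n$ items can be sorted with $D$ comparisons. Under the same assumptions and for each fixed $r$, this gives a convex formulation of RMR in dimension $O(n^{1+1/r}\log^2 n)$ whose excess risk controls the Kendall excess risk up to a factor polynomial in $n/h$.

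## 1 Introduction

A user with characteristics $X\in\mathcal X$ has preferences over $n\ge2$ items, described by a random permutation $\Sigma\in\mathfrak S_n$. In ranking median regression [1, 2], a rule $s:\mathcal X\to\mathfrak S_n$ is judged by its risk

$$\mathcal R(s)=\mathbb E[d_\tau(s(X),\Sigma)],$$

where $d_\tau$ counts discordant pairs. The minimum $\mathcal R^*$ is attained by predicting a Kemeny median of $P_X$, the conditional law of $\Sigma$ given $X$.

Clémençon and Korba [1] point to a basic obstacle: such rules do not form a vector space, so averaging and additive modelling are unavailable. They combine rules by Kemeny aggregation instead. They prove that this preserves learning rates when $P_X$ is strictly stochastically transitive and satisfies a margin condition $\mathbf{NA}(h)$. We ask whether these same assumptions allow RMR to be turned into a convex problem in a small vector space, and at what price.

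The standard tool is a convex surrogate loss on $\mathbb R^D$, together with a map that decodes vectors into permutations. The pair is calibrated if nearly minimizing the surrogate forces an optimal ranking. For pairwise disagreement losses, Duchi, Mackey and Jordan [4] showed that popular surrogates based on sorting $n$ scores are not calibrated, even under a low-noise condition. Calauzènes, Usunier and Gallinari [5] showed that no such surrogate is calibrated for all distributions. Ramaswamy and Agarwal [6] introduced the convex calibration dimension and proved that calibration for all distributions needs $D=\Omega(n^2)$, whatever the decoding.

Restricting the distributions can lower the dimension, as is known in multiclass classification [8, 9]. For acyclic preferences, however, the surrogate of Ramaswamy, Agarwal and Tewari [7] still has quadratic dimension, and their $n$-dimensional surrogates need stronger assumptions. To our knowledge, neither a subquadratic upper bound nor a superlinear lower bound was known under strict stochastic transitivity.

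We prove that the answer is the sorting number $S(n)$, for every $n$ (Theorem 1). Every sorting algorithm yields a calibrated convex loss with one coordinate per comparison. Conversely, a sorting algorithm with at most $D$ comparisons can be extracted from every calibrated convex loss of dimension $D$. Thus transitivity removes almost a factor $n$ from the dimension, and yet $n$ scores never suffice once $n\ge4$. We then show that the number of *rounds* of the sorting algorithm is exactly the exponent of $1/h$ in the best comparison inequality, as $h\to0$ (Theorems 2 and 3).

The lower bounds start from a known fact [6, 8, 10]: the distributions that share a surrogate minimizer contain a flat of codimension at most $D$. Used at a single strictly transitive distribution, this fact cannot exclude $D=n-1$, because $n-1$ comparisons certify an order. The new step is to apply it along an adaptively chosen sequence of distributions. The upper bounds are related to conditional elicitation [11], where one statistic is elicited once another is known. Here all stages are combined in one jointly convex loss.

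Section 2 fixes notation. Section 3 proves the correspondence with sorting, and Section 4 applies it to aggregation. Section 5 gives exact values, extensions and limitations.

## 2 Background and Preliminaries

**Kemeny medians and transitivity.** Let $m=n(n-1)/2$. The coordinates of $\mathbb R^m$ are indexed by pairs $a=(i,j)$ with $i<j$, and $(e_a)$ is the canonical basis. For a set $Q$ of pairs, $\mathbb R^Q$ is the span of $\{e_a:a\in Q\}$.

Put $y_a(\sigma)=1$ if $\sigma(i)<\sigma(j)$ and $y_a(\sigma)=-1$ otherwise. For a distribution $P$ on $\mathfrak S_n$, let $\theta(P)=\mathbb E_P[y(\Sigma)]$. Then

$$\mathbb E_P[d_\tau(\sigma,\Sigma)]=\tfrac12\big(m-\langle\theta(P),y(\sigma)\rangle\big).$$

The distribution $P$ is *strictly stochastically transitive*, written $P\in\mathcal T$, if $\theta(P)$ has no zero coordinate and its sign vector is $y(\sigma)$ for some permutation $\sigma$. That permutation is then the unique Kemeny median $\sigma_P^*$ [3]. For $0<h\le1/2$, the class $\mathcal T_h$ consists of the $P\in\mathcal T$ that satisfy $\mathbf{NA}(h)$, that is, $|\theta_a(P)|\ge2h$ for all $a$.

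**Convex surrogates.** A *convex surrogate of dimension $D$* consists of a nonempty convex set $\mathcal C\subset\mathbb R^D$, a loss $\psi:\mathcal C\times\mathfrak S_n\to[0,\infty)$ that is convex in its first argument, and an arbitrary decoding map $\pi:\mathcal C\to\mathfrak S_n$. Write

$$\Psi_P(u)=\mathbb E_P[\psi(u,\Sigma)],\qquad \Delta_P(u)=\Psi_P(u)-\inf_{\mathcal C}\Psi_P.$$

Its *calibration gaps* are

$$\gamma(P)=\inf\{\Delta_P(u):\pi(u)\ne\sigma_P^*\}\quad(P\in\mathcal T),\qquad \gamma_h=\inf_{P\in\mathcal T_h}\gamma(P).$$

As in [6], the surrogate is *calibrated* on a subclass of $\mathcal T$ if $\gamma(P)>0$ for each of its members. To compare gaps we must fix a scale. We call the surrogate *normalized* if some $u_0\in\mathcal C$ has $\psi(u_0,\sigma)\le1$ for all $\sigma$. Multiplying $\psi$ by a positive constant always achieves this.

**Sorting.** A sorting algorithm adaptively asks for values $y_a(\sigma)$ and then outputs $\sigma$. We view it as a decision tree defined on all answer sequences, with arbitrary output when the answers come from no permutation. The least possible depth is $S(n)$. It satisfies [12, §5.3.1]

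$$\log_2 n!\le S(n)<\log_2 n!+n.$$

A *round* is a nonempty batch of comparisons chosen from the answers to earlier batches. For $D\ge S(n)$, let $r(n,D)$ be the least worst-case number of rounds of a sorting algorithm that makes at most $D$ comparisons in total. One has $r(n,D)=1$ exactly when $D\ge m$. For fixed $r$, sorting in $r$ rounds requires $\Omega(n^{1+1/r})$ comparisons [13] and is possible with $O(n^{1+1/r}\log^2 n)$ comparisons [14].

## 3 Convex Surrogates and Sorting Algorithms

### 3.1 Flat directions

The lower bounds use only distributions near the uniform one. For each pair $a$, choose permutations $\sigma_a^\pm$ that differ by exchanging the two items of $a$ in adjacent positions, so that $y(\sigma_a^+)-y(\sigma_a^-)=2e_a$. Let $\rho=1/(m\cdot n!)$ and $U=(-\rho,\rho)^m$. For $z\in U$, the distribution

$$P_z=\mathrm{Unif}(\mathfrak S_n)+\tfrac12\sum_a z_a(\delta_{\sigma_a^+}-\delta_{\sigma_a^-})$$

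has full support and satisfies $\theta(P_z)=z$.

Fix a convex surrogate of dimension $D$, and abbreviate $\Delta_{P_z}$ to $\Delta_z$. The function $H(z)=\inf_{\mathcal C}\Psi_{P_z}$ is finite and concave on $U$, hence continuous. Define

$$G_z(d)=2H(z)-H(z+d)-H(z-d)$$

if $z\pm d\in U$, and $G_z(d)=+\infty$ otherwise. The function $G_z$ is convex, even and nonnegative, and $G_z(0)=0$. Since $\Psi_{P_z}(u)$ is affine in $z$, we have $\Delta_{z+d}(u)+\Delta_{z-d}(u)=2\Delta_z(u)+G_z(d)$ when $z\pm d\in U$. Therefore

$$\Delta_{z+d}(u)\le2\Delta_z(u)+G_z(d).\tag{1}$$

Call $d$ a *flat direction at $z$* if $H$ is affine on the whole chord $(z+\mathbb Rd)\cap U$. Part (i) of the next lemma is a form of the argument in [6, 8, 10].

**Lemma 1.** *Let $z\in U$.*

*(i) Some subspace of dimension at least $m-D$ consists of flat directions at $z$.*

*(ii) If $\mathbb R^Q$ contains no nonzero flat direction at $z$, then $|Q|\le D$, and $\mathbb R^Q$ contains no nonzero flat direction at any point sufficiently close to $z$.*

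*Proof.* (i) We may assume $D<m$. Extend each $\psi(\cdot,\sigma)$ by $+\infty$ outside $\mathcal C$ and take its lower semicontinuous closure. This changes no value on the relative interior of $\mathcal C$, so it does not change $H$.

For $\eta>0$, add $\eta\|u\|_2^2$ to the loss, and let $H_\eta$ be the resulting optimal value. The expected penalized loss under $P_z$ has a minimizer $u_\eta$. By the subdifferential sum rule [15, Theorem 23.8], the penalized losses have subgradients $g_\sigma$ at $u_\eta$ with $\sum_\sigma P_z(\sigma)g_\sigma=0$.

The affine map $z'\mapsto\sum_\sigma P_{z'}(\sigma)g_\sigma\in\mathbb R^D$ therefore vanishes on $z+N_\eta$, for some subspace $N_\eta$ of dimension $m-D$. The point $u_\eta$ is a minimizer throughout $(z+N_\eta)\cap U$, so $H_\eta$ is affine there.

As $\eta\downarrow0$, the concave functions $H_\eta$ converge to $H$ pointwise, hence locally uniformly [15, Theorem 10.8]. Along a subsequence, orthonormal bases of the $N_\eta$ converge to a basis of a subspace $N$. Then $H$ is affine on $(z+N)\cap U$.

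(ii) Since $N\cap\mathbb R^Q=\{0\}$, we have $|Q|\le D$. Suppose that $z_k\to z$ and that $d_k\in\mathbb R^Q$ is a unit flat direction at $z_k$. By continuity of $H$, any limit point of $(d_k)$ is flat at $z$, a contradiction. □

### 3.2 The exact dimension

**Theorem 1.** *For every $n\ge2$, the smallest dimension of a convex surrogate calibrated on $\mathcal T$ is $S(n)$.*

*Proof.* **From a surrogate to an algorithm.** Take a convex surrogate of dimension $D$ calibrated on $\mathcal T$. The algorithm maintains the set $Q$ of pairs already compared and a point $z\in U\cap\mathbb R^Q$, with two properties:

- for $a\in Q$, the coordinate $z_a$ is nonzero and its sign is the answer received;
- $\mathbb R^Q$ contains no nonzero flat direction at $z$.

Start from $Q=\emptyset$ and $z=0$. Suppose that, for some $a\notin Q$, the space $\mathbb R^{Q\cup\{a\}}$ contains no nonzero flat direction at $z$. Then compare the pair $a$, add it to $Q$, and replace $z$ by $z\pm\varepsilon e_a$ according to the answer. By Lemma 1(ii), both properties persist for small $\varepsilon>0$. If there is no such $a$, stop. The same lemma shows that at most $D$ comparisons are made.

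It remains to show that at most one permutation agrees with the answers. At termination, for each $a\notin Q$ there is a nonzero flat direction in $\mathbb R^{Q\cup\{a\}}$. Its $a$-coordinate is nonzero, so we may rescale it to $d_a\in e_a+\mathbb R^Q$. Fix a sequence $(u_k)$ with $\Delta_z(u_k)\to0$.

Let $\sigma$ agree with the answers, and put $w=\varepsilon\sum_{a\notin Q}y_a(\sigma)d_a$. For small $\varepsilon>0$, the point $z+w\in U$ has nonzero coordinates and sign vector $y(\sigma)$. Thus $P_{z+w}$ belongs to $\mathcal T$ and has median $\sigma$.

The vector $w$ is a convex combination of $0$ and the vectors $\pm m\varepsilon d_a$, at which $G_z$ vanishes. Hence $G_z(w)=0$, and (1) gives $\Delta_{z+w}(u_k)\to0$. Calibration forces $\pi(u_k)=\sigma$ for all large $k$. The sequence $(u_k)$ does not depend on $\sigma$, so $\sigma$ is unique. This proves $D\ge S(n)$.

**From an algorithm to a surrogate.** Take a sorting algorithm of depth $D$, padded so that every branch has exactly $D$ comparisons. Let $q(s)$ be the pair it compares after the list of answers $s$. With the convention $\operatorname{sgn}0=1$, let $\pi(u)$ be its output on the answers $\operatorname{sgn}u_1,\dots,\operatorname{sgn}u_D$. Put

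$$\varphi(x)=\frac{x^2}{1+x^2},\qquad b_t(u)=\prod_{i<t}\varphi(u_i),\qquad g_t(u,\sigma)=b_t(u)\,y_{q(\operatorname{sgn}u_1,\dots,\operatorname{sgn}u_{t-1})}(\sigma),$$

and define on $\mathbb R^D$

$$\psi(u,\sigma)=\sum_{t=1}^D|u_t-g_t(u,\sigma)|+D^2\|u\|_2^2.\tag{2}$$

We first check convexity. Writing $x_+=\max(x,0)$, we have

$$g_t(u,\sigma)=\sum_{s\in\{\pm1\}^{t-1}}y_{q(s)}(\sigma)\prod_{i<t}\varphi((s_iu_i)_+),$$

so $g_t$ is continuously differentiable in $u$. Since $|\varphi|\le1$, $|\varphi'|\le1$ and $|\varphi''|\le2$, its Hessian has operator norm at most $2D$ in each open orthant. Its gradient is therefore $2D$-Lipschitz on $\mathbb R^D$. Both functions $\pm(u_t-g_t)+D\|u\|_2^2$ are thus convex, and so is their maximum. Summing these maxima over $t$ gives (2).

Now let $P\in\mathcal T$. Let $q_t$ and $s_t^*$ be the comparisons and answers in the run on $\sigma_P^*$, so that $s_t^*\theta_{q_t}(P)>0$. The function $\Psi_P$ is continuous and coercive. Let $u$ be any of its minimizers over the closed orthant $O=\{v:s_t^*v_t\ge0\text{ for all }t\}$.

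Suppose that $u$ has a zero coordinate, and let $t$ be the first one. Then $b_{t'}(u)=0$ for all $t'>t$, whatever the later coordinates are. Minimality gives $u_{t'}=0$ for all $t'>t$.

Replace $u_t$ by $\delta s_t^*$, where $0<\delta<b_t(u)$. The earlier terms of the sum in (2) do not change. The expectation of the $t$-th term decreases by $\delta|\theta_{q_t}(P)|$. The later terms and the penalty together increase by at most $(D+D^2)\delta^2$. For small $\delta$ this contradicts minimality.

All minimizers over $O$ are therefore interior to $O$. By convexity they are global minimizers, and there are no others. By coercivity, $\Delta_P$ is bounded away from zero outside the interior of $O$. On that interior $\pi=\sigma_P^*$, so $\gamma(P)>0$. □

Evaluating (2) or decoding a vector takes one run of the sorting algorithm. Merge sort thus gives an explicit surrogate of dimension at most $n\lceil\log_2n\rceil$, for which both tasks take $O(n\log n)$ arithmetic operations.

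### 3.3 The exact dependence on the margin

Theorem 1 says nothing about the size of the gap. The next result shows that each round of adaptivity costs exactly one factor of $h$. The surrogates are allowed to depend on $h$.

**Theorem 2.** *Let $n\ge2$ and $D\ge1$.*

*(a) If $D\ge S(n)$, then for every $h\in(0,1/2]$ there is a normalized, piecewise linear, convex surrogate on $\mathbb R^D$ with*

$$\gamma_h\ge\Big(\frac h{2D}\Big)^{r(n,D)}.$$

*(b) There are $h_0>0$ and $C<\infty$, depending only on $n$ and $D$, such that the following holds for all $h\le h_0$. If $D<S(n)$, no convex surrogate of dimension $D$ is calibrated on $\mathcal T_h$. If $D\ge S(n)$, every normalized convex surrogate of dimension $D$ satisfies*

$$\gamma_h\le C\,h^{r(n,D)}.$$

*Proof of (a).* Take a sorting algorithm with at most $D$ comparisons and at most $r=r(n,D)$ rounds. Let $\pi(u)$ be its output when the $t$-th comparison receives the answer $\operatorname{sgn}u_t$. Put $c=h/(2D)$.

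A *node* $\nu$ of depth $k$ is a list $(s_1,\dots,s_\ell)$ of answers to the first $k-1$ rounds after which the algorithm starts a $k$-th round. For $t\le\ell$, let $k_\nu(t)$ be the round of the $t$-th comparison. The comparisons of the new round have numbers $t\in I_\nu=\{\ell+1,\dots,\ell'\}$ and are denoted by $q(\nu,t)$. Define the nonnegative convex function

$$b_\nu(u)=\Big(c^{k-1}+c\sum_{t\le\ell}\big(s_tu_t-c^{k_\nu(t)-1}\big)\Big)_+\tag{3}$$

and the loss

$$\psi(u,\sigma)=\frac1{2D}\sum_{t=1}^D\Bigg[\Big|u_t-\sum_{\nu:\,t\in I_\nu}b_\nu(u)\,y_{q(\nu,t)}(\sigma)\Big|+\sum_{\nu:\,t\in I_\nu}b_\nu(u)\Bigg].\tag{4}$$

Each bracket is the maximum of the two functions $\pm u_t+\sum_\nu(1\mp y_{q(\nu,t)}(\sigma))\,b_\nu(u)$. The coefficients of the $b_\nu$ are nonnegative, so $\psi$ is convex. At $u=0$, the root has $b_\nu=1$ and every other node has $b_\nu=0$. Hence $\psi(0,\sigma)\le1$.

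Let $P\in\mathcal T_h$. Suppose that the run on $\sigma_P^*$ makes $\ell^*$ comparisons, and that the $t$-th one is $q_t$, is made in round $k^*(t)$ and has answer $s_t^*$. Put $u_t^*=s_t^*c^{k^*(t)-1}$ for $t\le\ell^*$, and $u_t^*=0$ otherwise. Consider $u$ with $\delta:=\|u-u^*\|_1\le c^{r-1}$.

If $\nu$ is a node of depth $k$ on this run, then (3) gives $|b_\nu(u)-c^{k-1}|\le c\delta$.

If $\nu$ has depth $k$ and is not on the run, let $k'<k$ be the first round in which its answers differ from those of the run. Consider the sum in (3) at $u^*$. The terms from rounds up to $k'$ are nonpositive, and one of them equals $-2c^{k'-1}$. There are at most $D-1$ later terms, each at most $c^{k'}$. Passing from $u^*$ to $u$ adds at most $\delta\le c^{k'}$. The sum at $u$ is thus at most $-2c^{k'-1}+Dc^{k'}\le-c^{k'-1}$. Hence $b_\nu(u)\le(c^{k-1}-c^{k'})_+=0$.

It follows that the $t$-th bracket in (4) equals $|u_t|$ for $t>\ell^*$. For $t\le\ell^*$, writing $\alpha_t=|u_t^*|$, it is at least

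$$|u_t-\alpha_ty_{q_t}(\sigma)|+\alpha_t-2c\delta,$$

with equality at $u=u^*$. The piecewise linear function $x\mapsto\mathbb E_P|x-\alpha_ty_{q_t}(\Sigma)|$ is minimal at $u_t^*$, and all its slopes have absolute value at least $2h$. Therefore

$$\Psi_P(u)-\Psi_P(u^*)\ge\frac{2h\delta-2Dc\delta}{2D}=c\delta.$$

By convexity, $u^*$ is a global minimizer, and $\Delta_P(u)\ge c^r$ whenever $\|u-u^*\|_1\ge c^{r-1}$. At any smaller distance, the first $\ell^*$ coordinates of $u$ have the signs $s_t^*$, so $\pi(u)=\sigma_P^*$. Thus $\gamma(P)\ge c^r$. □

Suppose that the size of each round is fixed in advance, which padding achieves at the cost of a factor at most $r$ in $D$. Then $k_\nu(t)=k(t)$ does not depend on $\nu$, and the loss may be restricted to the box $|u_t|\le c^{k(t)-1}$, which contains every $u^*$. On this box, $b_\nu(u)=0$ unless the answers of $\nu$ are the signs of the first coordinates of $u$. So (4) can also be evaluated there with one run of the algorithm.

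*Proof of (b).* We again extract a sorting algorithm. Flat directions are replaced by nearly flat ones, and the tolerance shrinks at each round.

**Step 1: a sequence of counterexamples.** Consider a surrogate calibrated on $\mathcal T_h$, with $h\le\rho/4$. Let $\gamma$ be the infimum of $\gamma(P_z)$ over the compact set

$$K_h=\{z:\|z\|_\infty\le\rho/2,\ P_z\in\mathcal T_h\}.$$

In each orthant, $\gamma(P_z)$ is the difference of two finite concave functions on $U$, so it is continuous. Hence $\gamma>0$. Also $\gamma\ge\gamma_h$, and $\gamma\le1$ if the surrogate is normalized.

Suppose that (b) fails. Then there is a sequence of normalized surrogates of dimension $D$, with $h\to0$ and $\gamma>0$, in one of two cases:

- **Case A:** $D<S(n)$.
- **Case B:** $D\ge S(n)$ and $\gamma/h^r\to\infty$, where $r=r(n,D)$.

We suppress the index of the sequence and fix a free ultrafilter on the indices. Limits, inequalities and the symbols $O$ and $o$ are understood along this ultrafilter. In particular, bounded sequences converge, and any finite number of valid assertions hold at a common index.

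Choose positive sequences $t_1,\dots,t_{m+1}$ with

$$t_1\to0,\qquad t_{k+1}=o(t_k),\qquad h=o(t_{m+1}),$$

and, in Case B, with $t_1^r=o(\gamma)$. For example, take $t_1=\sqrt h$ in Case A and $t_1=(h\gamma^{1/r})^{1/2}$ in Case B, and put $t_k=t_1(h/t_1)^{(k-1)/(m+1)}$.

**Step 2: nearly flat directions.** For sequences $z\to0$ and $\lambda>0$, let $E(z,\lambda)$ be the set of $v\in\mathbb R^m$ for which there are a constant $\kappa>0$ and a sequence $d\to v$ with $G_z(\kappa d)=O(\lambda)$. Since $G_z$ is convex and even, this is a linear subspace. It has three properties.

(E1) If $\lambda'=O(\lambda)$, then $E(z,\lambda')\subset E(z,\lambda)$. Moreover $E(0,1)=\mathbb R^m$.

(E2) The codimension of $E(z,\lambda)$ is at most $D$.

(E3) If $w\to0$ and $G_z(4w)=O(\lambda)$, then $E(z+w,\lambda)=E(z,\lambda)$.

Property (E1) follows from the definition and from $0\le H\le1$. For (E2), take limits of orthonormal families of flat directions given by Lemma 1(i), and use $\kappa=\rho/2$. For (E3), concavity gives

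$$H(z+w\pm d)\ge\tfrac12H(z+2w)+\tfrac12H(z\pm2d),\qquad 2H(z+w)\le3H(z)-H(z-2w).$$

Hence

$$G_{z+w}(d)\le G_z(2w)+\tfrac12G_z(2d).\tag{5}$$

Apply (5) with $z$ and $z+w$ exchanged, and then once more to bound $G_{z+w}(2w)$. Since $G_z(2w)\le\frac12G_z(4w)$, this gives

$$G_z(d)\le G_z(4w)+\tfrac12G_{z+w}(2d).\tag{6}$$

Inequalities (5) and (6) give the two inclusions in (E3).

**Step 3: the state of the algorithm.** After $k$ rounds, the algorithm holds the set $Q$ of pairs compared, a sequence $z\to0$ in $\mathbb R^Q$, and a sequence $\lambda>0$. They satisfy:

(I1) For $a\in Q$, the sign of $z_a$ is the answer received, and $t_{k+1}=o(|z_a|)$.

(I2) $\lambda=O(t_1^k)$.

(I3) $\mathbb R^m=\mathbb R^Q\oplus E(z,\lambda)$.

Initially $Q=\emptyset$, $z=0$ and $\lambda=1$. By (I3) and (E2), we always have $|Q|\le D$. Every round will enlarge $Q$, so $k\le m$. If $Q$ contains all pairs, the algorithm stops.

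Otherwise put $t=t_{k+1}$. For $a\notin Q$, let $v_a$ be the unique vector of $E(z,\lambda)$ in $e_a+\mathbb R^Q$. At each index, choose $d_a$ to minimize $G_z(4mt\,d)$ over the compact set

$$\{d\in e_a+\mathbb R^Q:\|d-v_a\|_2\le1\}.$$

Put $\lambda'=\max_{a\notin Q}G_z(4mt\,d_a)$. We claim that, for every sequence $\mu>0$,

$$E(z,\mu)\supset E(z,\lambda)\quad\Longrightarrow\quad\lambda'=O(t\mu).\tag{7}$$

To see this, choose sequences $x_a\to v_a$ and a common $\kappa>0$ with $G_z(\kappa x_a)=O(\mu)$. The matrix formed by the coordinates of the $x_a$ outside $Q$ tends to the identity, and so does its inverse. Suitable linear combinations $\hat x_a$ of the $x_{a'}$ therefore lie in $e_a+\mathbb R^Q$, tend to $v_a$, and have coefficients of total absolute value at most $2$. By convexity, $G_z(\kappa\hat x_a/2)=O(\mu)$. By the choice of $d_a$,

$$G_z(4mt\,d_a)\le G_z(4mt\,\hat x_a)\le\frac{8mt}{\kappa}\,G_z(\kappa\hat x_a/2)=O(t\mu).$$

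This proves (7). Taking $\mu=\lambda$ gives

$$\lambda'=O(t\lambda)=O(t_1^{k+1}).\tag{8}$$

For coefficients $\xi_a\in\{-1,0,1\}$, define $w(\xi)=t\sum_{a\notin Q}\xi_ad_a$. Its coordinates are $t\xi_a$ outside $Q$ and $O(t)$ in $Q$. By convexity,

$$G_z(w(\xi))\le G_z(4w(\xi))\le\lambda'.\tag{9}$$

**Step 4: if $\lambda'<\gamma$, stop.** At each index choose $u$ with $2\Delta_z(u)+\lambda'<\gamma$. Let $\sigma$ agree with the answers, and take $\xi_a=y_a(\sigma)$ for $a\notin Q$. By (I1) and $h=o(t)$, the point $z+w(\xi)$ lies in $K_h$ and has sign vector $y(\sigma)$. By (1) and (9), $\Delta_{z+w(\xi)}(u)<\gamma$, so $\pi(u)=\sigma$. Since $u$ does not depend on $\sigma$, at most one permutation agrees with the answers.

**Step 5: if $\lambda'\ge\gamma$, make one more round.** Now $\lambda'>0$. By (8) and (E1), $E(z,\lambda')\subset E(z,\lambda)$. The inclusion is strict, for otherwise (7) would give $\lambda'=O(t\lambda')$ with $t\to0$. Using (I3), we can therefore extend $Q$ to a set $Q'\supsetneq Q$ with

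$$\mathbb R^m=\mathbb R^{Q'}\oplus E(z,\lambda').$$

Compare all pairs of $Q'\setminus Q$ in one round. Let $\xi_a$ be the answer for these pairs, and let $\xi_a=0$ for $a\notin Q'$. The new state is $(Q',\,z+w(\xi),\,\lambda')$. Its point lies in $\mathbb R^{Q'}$ and tends to $0$. It satisfies (I1) because $t_{k+2}=o(t)$, (I2) by (8), and (I3) by (9) and (E3).

We have built a sorting algorithm with at most $D$ comparisons, which contradicts Case A. In Case B, after $r-1$ rounds, (8) gives $\lambda'=O(t_1^r)=o(\gamma)$, so the algorithm stops. It then sorts in at most $r-1$ rounds, which contradicts the definition of $r(n,D)$. □

## 4 Aggregation of Ranking Median Regression Rules by Averaging

Measurable maps $f:\mathcal X\to\mathbb R^D$ form a vector space, on which the surrogate risk $\mathbb E[\psi(f(X),\Sigma)]$ is convex. In particular, fitting the coefficients of an additive model is a convex problem. Write $\mathcal E(f)=\mathbb E[\Delta_{P_X}(f(X))]$ for the excess surrogate risk. The consensus step of [1] can now be replaced by an average.

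> **AVERAGED RMR RULE**
>
> **Inputs.** A training sample, a surrogate $(\psi,\pi)$, a randomized learning algorithm for the loss $\psi$, an ensemble size $B\ge1$, and a query point $x$.
>
> 1. (RANDOMIZATION.) Fit $f_1,\dots,f_B:\mathcal X\to\mathbb R^D$, for instance on bootstrap samples.
> 2. (AVERAGING.) Compute $\bar f(x)=\frac1B\sum_{b=1}^Bf_b(x)$.
> 3. (SORTING.) Output $\bar s(x)=\pi(\bar f(x))$.

The guarantees are stated in terms of $\bar{\mathcal E}=\frac1B\sum_b\mathcal E(f_b)$, the mean excess *surrogate* risk of the members.

**Theorem 3.** *(i) Suppose that $P_X\in\mathcal T$ almost surely, and use the surrogate (2). If $\bar{\mathcal E}\to0$ in probability as the sample grows, then $\mathcal R(\bar s)\to\mathcal R^*$ in probability.*

*(ii) Suppose that $P_X\in\mathcal T_h$ almost surely. Let $D\ge S(n)$ and $r=r(n,D)$, and use the surrogate (4). Then, conditionally on $f_1,\dots,f_B$,*

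$$\mathcal R(\bar s)-\mathcal R^*\le\mathbb E\big[d_\tau(\bar s(X),\sigma^*_{P_X})\big]\le m\Big(\frac{2D}h\Big)^{r}\,\bar{\mathcal E}.\tag{10}$$

*(iii) Let $D\ge S(n)$, $r=r(n,D)$ and $h\le h_0$, with $h_0$ and $C$ as in Theorem 2. Suppose that a normalized convex surrogate of dimension $D$ satisfies $\mathbb E[d_\tau(\pi(f(X)),\sigma^*_{P_X})]\le K\,\mathcal E(f)$ for all $f$ and all laws with $P_X\in\mathcal T_h$ almost surely. Then $K\ge h^{-r}/C$.*

*Proof.* Convexity gives $\mathcal E(\bar f)\le\bar{\mathcal E}$. The triangle inequality and $d_\tau\le m$ give

$$\mathcal R(\bar s)-\mathcal R^*\le\mathbb E\big[d_\tau(\bar s(X),\sigma^*_{P_X})\big]\le m\,\mathbb P\{\bar s(X)\ne\sigma^*_{P_X}\}.$$

On the last event, $\Delta_{P_X}(\bar f(X))\ge\gamma(P_X)$. By Markov's inequality, its probability is at most $\mathbb P\{\gamma(P_X)<\varepsilon\}+\bar{\mathcal E}/\varepsilon$ for every $\varepsilon>0$. For (i), let the sample grow and then let $\varepsilon\to0$. For (ii), take $\varepsilon=(h/(2D))^r$ and use Theorem 2(a).

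For (iii), take $X$ and $f$ constant. The assumed inequality gives $\gamma_h\ge1/K$, and Theorem 2(b) applies. □

Fix $r\ge2$. By [14], the factor in (10) can be made polynomial in $n/h$ with $D=O(n^{1+1/r}\log^2n)$. By [13] and part (iii), a comparison inequality whose constant is $O(h^{-r})$ as $h\to0$ requires $D=\Omega(n^{1+1/r})$.

The proof in [1] rests on an inequality of this kind for the Kendall risk itself, with constant $1/h$. A normalized convex surrogate can have that dependence on $h$ if and only if it uses at least $n(n-1)/2$ coordinates.

## 5 Exact Values and Extensions

**Other targets.** The proofs of Theorems 1 and 2 use permutations only to construct the family $P_z$, so they give a general statement. Let $\mathcal Y$ be a finite set, and let $y:\mathcal Y\to\{\pm1\}^m$ be such that $0$ is interior to the convex hull of $y(\mathcal Y)$. Let $F$ be a nonconstant function on a set $A\subset\{\pm1\}^m$. Consider predicting $F(\operatorname{sgn}\mathbb E_P[y])$ over the distributions for which $\mathbb E_P[y]$ has no zero coordinate and has its sign vector in $A$.

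Then *Theorems 1 and 2 hold with decision trees for $F$ in place of sorting algorithms.* Indeed, the interior condition provides a full-support distribution with mean zero, and a linear right inverse of the mean map on signed measures of total mass zero. These define $P_z$ on a small cube. In the rest of the proofs, one replaces $y(\sigma)$ by a vector of $A$ and the output $\sigma$ by the value of $F$ at that vector.

For example, classical selection bounds [12, §5.3.3] give the exact dimension on $\mathcal T$ for predicting only the top of the Kemeny median. It is $n-1$ for the first item, and $n-2+\lceil\log_2n\rceil$ for the first two items in order.

**No transitivity.** For comparison, calibration for all distributions, with any Kemeny median accepted, needs exactly $m$ dimensions. This is essentially the argument of [6, 7]. Least squares on $y(\Sigma)$, decoded by maximizing $\langle u,y(\sigma)\rangle$, is calibrated. If $D<m$, Lemma 1 gives a nonzero flat direction $d$ at $0$. By (1), calibration would make one permutation a median of both $P_{\varepsilon d}$ and $P_{-\varepsilon d}$. Then $\langle d,y(\cdot)\rangle$ would be constant, which forces $d=0$.

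| Target and class | $n=3$ | $n=4$ | $n=5$ | $n=8$ | $n=12$ |
|---|---|---|---|---|---|
| Median, all distributions | 3 | 6 | 10 | 28 | 66 |
| Median, $\mathcal T$ | 3 | 5 | 7 | 16 | 30 |
| First two items, $\mathcal T$ | 3 | 4 | 6 | 9 | 14 |
| First item, $\mathcal T$ | 2 | 3 | 4 | 7 | 11 |

Table 1: Smallest dimension of a calibrated convex surrogate. The values of $S(n)$ are from [12].

**Limitations.** The upper bounds exclude tied majorities, and we do not determine the dimension for transitive distributions with ties.

The constants $h_0$ and $C$ are not explicit, so Theorem 2(b) does not cover a fixed margin with $n\to\infty$. Some restriction on $h$ is necessary. If $h>\frac12-\frac1{2(n-1)}$, a union bound over consecutive items gives $P(\sigma_P^*)>1/2$. The absolute loss on any numbering of $\mathfrak S_n$ is then calibrated in dimension one.

Finally, the excess surrogate risk is measured against all measurable predictors. How fast it decreases for a given model class is a separate question.
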